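\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\GG}{\mathcal{G}}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Clonal Evenness of Recurrent Tumors with Hidden Cell States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leder, Sun, Wang and Zhang estimate the dynamics of a recurrent tumor through the quantity $\sqrt{IR-2}$, where $I$ is the number of resistant clones and $R$ is their Simpson's Index. Their model treats all resistant cells as identical. We ask whether the inequality $IR\ge2$ persists when independently evolving cells carry a hidden Markov state. If the division rate is bounded and both daughters inherit the mother's state, we prove that the size of a surviving clone at any fixed time is exactly a mixture of geometric laws. The state space and the dependence of the rates on time are arbitrary. Under further bounds on the rates, the recurrence time and the number of clones, this gives $IR\ge2-o(1)$ at recurrence. For finitely many states we also find the exact cost of imperfect inheritance. If each daughter independently keeps the mother's state with probability at least $\phi$, the variance of a surviving clone's size is at least $\phi$ times that of the geometric law with the same mean. If one daughter always keeps the state, the factor is $\sqrt\phi$. Both factors are optimal. As a by-product, the limit law of the centered maximum of binary branching Brownian motion is a randomly shifted logistic law.
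\end{abstract}

\section{Introduction}

A tumor that returns after therapy often consists of many resistant clones, each founded by a separate mutation. Sequencing can reveal the sizes of these clones, but it says little about how cells differ within a clone. They may enter and leave dormancy, move between regions with different drug exposure, or switch phenotype \cite{GDLF}. It is therefore important to know which conclusions drawn from clone sizes are insensitive to such hidden states.

Foo and Leder \cite{FL} analyzed recurrence with a branching process of sensitive and resistant cells, and Leder and Wang \cite{LW} computed the expected clonal diversity at recurrence. Leder, Sun, Wang and Zhang \cite{LSWZ} proved laws of large numbers for the number of clones $I_n$ and their Simpson's Index $R_n$, and obtained estimators that are consistent from a single tumor. Leder, Wang and Zhang \cite{LWZ} added a carrying capacity and pre-existing resistance. In both estimation papers, all resistant cells have the same rates at any given time. The estimators of the resistant growth and birth rates in \cite{LSWZ} contain the factor $\sqrt{I_nR_n-2}$. Since $I_nR_n-1$ is the squared coefficient of variation of the clone sizes, they exist only if the clones are sufficiently uneven. This suggests our question. \emph{Is $I_nR_n\ge2$ an accident of the two-type model, and what would a tumor that violates it tell us?}

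The question belongs to the study of clone size distributions. Kendall \cite{K1} showed that a one-type birth-death process with time-dependent rates is geometric given survival. The geometric law persists when the death rate depends on a non-heritable trait \cite{LS}, and in multi-type processes with linear-fractional offspring laws \cite{Sag}. Nicholson and Antal \cite{NA} averaged the geometric law over an arbitrary history of founding times and noted that the resulting mass function is decreasing. For sequential mutations, Mittag-Leffler laws arise in the limit of large times and small mutation rates \cite{NCA}. For general multi-type processes, the distribution at a finite time is usually approximated numerically \cite{LKB}. We know of no extension of Kendall's theorem to arbitrary heritable states.

In this work we prove such an extension. Call a division \emph{faithful} if both daughters begin life in the state of their mother. For independent cells with faithful divisions at a bounded rate, the size of a surviving clone is a mixture of geometric laws (Theorem \ref{thm:mix}). For finitely many states and constant rates, this property characterizes faithful division under a mild condition (Theorem \ref{thm:conv}). It yields a finite-sample form of $IR\ge2$, which extends to the recurrence time when the death and founding rates are suitably bounded (Theorem \ref{thm:simpson}). For two schemes of imperfect inheritance on finitely many states, the constant $2$ is replaced by the sharp constants $1+\phi$ and $1+\sqrt\phi$ (Theorem \ref{thm:sharp}). Finally, for irreducible finite-state models with constant rates, in which sensitive cells survive until recurrence, we estimate the relevant constant from the data used in \cite{LSWZ}. If division is also faithful, we determine exactly when the growth rate estimator of \cite{LSWZ} stays consistent, and show that otherwise it is too large (Theorem \ref{thm:est}).

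Section 2 describes the models and the results we build on. Section 3 states the theorems, and Section 4 gives examples and extensions. Section 5 discusses limitations. The proofs of the theorems are in Section 6.

\section{Model and Previous Results}

\subsection{Recurrence Models with Hidden States}

Every resistant cell has a state in a space $E$. We add an absorbing state $\partial$ for dead cells. Given a random measure $\Lambda$ on $[0,\infty)\times E$, finite on bounded time intervals, the founding times and states of the clones form a Poisson process with intensity $\Lambda$. Each clone starts from one cell, and then evolves independently of $\Lambda$ and of the other clones.

The main example is \emph{standard seeding}, as in \cite{LSWZ}. The sensitive population $Z_0^n$ is a linear birth-death process with $Z_0^n(0)=n$ and net growth rate $\lambda_0<0$. We take $\Lambda(ds,dx)=n^{-\alpha}Z_0^n(s)\,ds\,p(dx)$, where $\alpha\in(0,1)$ and $p$ is a fixed law on $E$.

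We use two models for the growth of a clone.

\paragraph{Model F (faithful division).}
The space $E$ is Polish. The states of different cells evolve as independent copies of a right-continuous Markov process $\xi$ on $E\cup\{\partial\}$, possibly inhomogeneous in time, with jointly measurable laws $\mathbf P_{s,x}$. A cell in state $x$ at time $t$ divides at a measurable rate $b(t,x)\le B$, where $0<B<\infty$ and $b(t,\partial)=0$. Both daughters start in state $x$.

\paragraph{Model M (finitely many states, general division).}
The space $E$ is finite and cells behave independently. A cell in state $i$ dies at rate $d_i$, switches to $j$ at rate $q_{ij}$, and divides into two at rate $b_i$. The joint law of the daughters' states depends on $i$. All parameters may be bounded, piecewise continuous functions of time. For $\phi\in(0,1]$ and a stochastic matrix $P$ with $P_{ii}\ge\phi$ for all $i$, we single out two inheritance schemes.
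\begin{itemize}
\item[] $(\mathrm{Ind}_\phi)$ The two daughters draw their states independently from $P_{i\cdot}$.
\item[] $(\mathrm{One}_\phi)$ One daughter has state $i$, and the other draws her state from $P_{i\cdot}$.
\end{itemize}
Both schemes are faithful when $\phi=1$.

In Model M, let $\beta_i^{jk}$ be the rate at which a cell in state $i$ is replaced by the pair $(j,k)$. A switch is recorded as $(j,\partial)$ and a death as $(\partial,\partial)$. The mean generator is the matrix $A$ given by
\[
(Ag)_i=\sum_{j,k}\beta_i^{jk}(g_j+g_k-g_i),\qquad g_\partial=0 .
\]
Its off-diagonal entries are nonnegative.

\subsection{Observable Data}

At a fixed time $t$, a cell in state $x$ is detected with probability $\pi(x)$, independently of the other cells. Here $\pi$ is measurable and $\pi(\partial)=0$. We write $X$ for the number of detected cells in one clone. Let $X_1,\dots,X_{I(t)}$ be the nonzero counts, and let $Z_1(t)$ be their sum. Define
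\[
R(t)=\sum_{i=1}^{I(t)}\frac{X_i^2}{Z_1(t)^2},\qquad
R^+(t)=\sum_{i=1}^{I(t)}\frac{X_i(X_i+1)}{Z_1(t)(Z_1(t)+1)}=R(t)+\frac{1-R(t)}{Z_1(t)+1}.
\]
Thus $R$ is Simpson's Index, and $R^+$ includes a small correction for discreteness.

In statements about recurrence we take $\pi\equiv1$ on $E$. The recurrence time is $\gamma_n=\inf\{t:Z_1(t)\ge n\}$, and $I_n,R_n,R_n^+$ denote the values at $\gamma_n$. Our $I_n$ counts the living clones and is called $\hat I_n(\gamma_n)$ in \cite{LSWZ}.

\subsection{Previous Results}

Consider standard seeding with a single resistant state, which has constant birth rate $r_1$ and net growth rate $\lambda_1>0$. Put $\rho=-\lambda_0/\lambda_1$. Corollary 1 and Theorem 3 of \cite{LSWZ} imply
\begin{equation}\label{eq:old}
I_nR_n\xrightarrow{p}\frac{2(1+\rho)^2}{\rho(2+\rho)} .
\end{equation}
The limit decreases to $2$ as $\rho\to\infty$. For $\alpha\rho<1$, the consistent estimators of \cite{LSWZ}, written in terms of living clones, are
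\begin{equation}\label{eq:est}
\hat\lambda_0=\frac1{\gamma_n}\log\frac{Z_0^n(\gamma_n)}n,\qquad
\hat\lambda_1=-\frac{\hat\lambda_0}{U_n},\qquad
\hat r_1=\Big(1+\frac1{U_n}\Big)\frac{n\hat\lambda_1}{I_ne^{\hat\lambda_1\gamma_n}},
\end{equation}
where $U_n=\sqrt{I_nR_n}/\sqrt{I_nR_n-2}-1$.

\section{Theoretical Results}

We first describe the law of a clone and derive bounds on clonal evenness. We then apply these results to estimation.

\subsection{The Clone Size Distribution}

We call a nonnegative integer-valued variable $X$ a \emph{geometric mixture} if there is a measure $\nu$ on $[1,\infty)$, of mass at most one, such that
\begin{equation}\label{eq:mix}
\PP(X=k)=\int\frac1m\Big(1-\frac1m\Big)^{k-1}\nu(dm),\qquad k\ge1 .
\end{equation}
In that case the sequence $(\PP(X=k))_{k\ge1}$ is completely monotone. In particular, it is nonincreasing and log-convex.

\begin{theorem}[Geometric mixture]\label{thm:mix}
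In Model F, let a clone be founded at time $s\le t$ in any state. For every $\pi$, its detected size $X$ at time $t$ is a geometric mixture, and $\nu$ is supported on $[1,e^{B(t-s)}]$.
\end{theorem}
\noindent\emph{Proof.} See Section \ref{sec:pmix}.

\medskip
The geometric law with mean $m$ is the law of a pure birth process of rate $B$ at age $B^{-1}\log m$. Hidden states therefore have the same effect as a change in the founding times.

\begin{corollary}\label{cor:mimic}
Fix $t$ and $\pi$ in Model F. There is a random seeding measure on $[0,t]$, possibly with atoms, for which fully detected one-type pure birth clones of rate $B$ give exactly the same law of the multiset $\{X_1,\dots,X_{I(t)}\}$.
\end{corollary}
\begin{proof}
Given $\Lambda$, the numbers of clones of sizes $k=1,2,\dots$ are independent Poisson variables. By Theorem \ref{thm:mix}, their means are $\int m^{-1}(1-1/m)^{k-1}\eta(dm)$ for a finite measure $\eta$ on $[1,e^{Bt}]$. Seed according to the image of $\eta$ under $m\mapsto t-B^{-1}\log m$.
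\end{proof}

Hence, if nothing is assumed about the seeding history, clone sizes at one fixed time cannot reveal faithfully inherited states.

Theorem \ref{thm:mix} has a converse. In Model M, let $r_{ij}$ be the rate at which a cell in state $i$ divides into one cell in state $i$ and one in state $j$.

\begin{theorem}[Characterization of faithful division]\label{thm:conv}
Consider Model M with constant parameters, and assume that $r_{ji}<r_{ii}$ whenever $j\ne i$. Then $X$ is a geometric mixture for every founding state, every $t$ and every $\pi$ if and only if all divisions are faithful.
\end{theorem}
\noindent\emph{Proof.} See Section \ref{sec:pconv}.

\subsection{Bounds on Clonal Evenness}

Let $\mathcal E_1,\mathcal E_2,\dots$ be independent standard exponential variables, and put
\[
S_k=\sum_{i\le k}\mathcal E_i^2\Big/\Big(\sum_{i\le k}\mathcal E_i\Big)^2 .
\]
This is Simpson's Index for MacArthur's broken stick \cite{Mac}, the partition of an interval by $k-1$ uniform points.

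\begin{theorem}[Lower bound for Simpson's Index]\label{thm:simpson}
Consider Model F with any seeding. Let $k\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] For every $t$ and $\pi$, and every convex nonincreasing function $\Psi$, we have $\EE[\Psi(R^+(t))\mid I(t)=k]\le\EE\Psi(S_k)$. Moreover,
\[
\EE[(k+1)R^+(t)\mid I(t)=k]\ge2,\qquad
\PP\big((k+1)R^+(t)\le2-\delta\mid I(t)=k\big)\le e^{-k\delta^2/48}.
\]
\item[(b)] Suppose that cells die at a rate $d(t,x)$ with $b+d\le K$. Let $\Omega_n$ be the event that $\Lambda(ds\times E)\le Kn\,ds$. Then, for every $T>0$,
\[
\PP\big(\Omega_n,\ \gamma_n\le T,\ I_n\ge k,\ (I_n+1)R_n^+\le2-\delta\big)\le e\,(1+2KnT)\,e^{-k\delta^2/48}.
\]
\item[(c)] Take any sequence of models as in (b), with the same $K$. If $\PP(\Omega_n,\gamma_n\le n)\to1$, $I_n/\log n\xrightarrow{p}\infty$ and $I_n/n\xrightarrow{p}0$, then
\[
\lim_{n\to\infty}\PP(I_nR_n\le2-\delta)=0 .
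\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Section \ref{sec:psimpson}.

\medskip
Under standard seeding $\PP(\Omega_n^c)\le n^{-\alpha}/K$, because $Z_0^n$ is a nonnegative supermartingale. By \eqref{eq:old}, the constant $2$ cannot be increased. Part (a) is a finite-sample test of Model F that needs no knowledge of the states, the rates or the treatment schedule.

We next allow the state to change at division. Recall that a geometric law with mean $\mu$ has variance $\mu(\mu-1)$.

\begin{theorem}[Sharp bounds under imperfect inheritance]\label{thm:sharp}
In Model M, fix $t$ and $\pi$. Let a clone have an arbitrary, possibly random, founding time in $[0,t]$ and founding state. Assume $\PP(X>0)>0$, and put $\mu=\EE[X\mid X>0]$. Then
\[
\var(X\mid X>0)\ge
\begin{cases}
\phi\,\mu(\mu-1)&\text{under }(\mathrm{Ind}_\phi),\\[2pt]
\sqrt\phi\,\mu(\mu-1)&\text{under }(\mathrm{One}_\phi).
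\end{cases}
\]
For every $\phi\in(0,1]$, these are the largest factors valid for all finite state spaces. This remains so among models with constant parameters, no death and full detection.
\end{theorem}
\noindent\emph{Proof.} See Section \ref{sec:psharp}.

\medskip
The bounds do not deteriorate as $t$ grows, although each lineage may then contain arbitrarily many unfaithful divisions.

\subsection{Consistent Estimators in the Presence of Hidden States}

In this subsection we assume standard seeding and Model M with constant parameters. We also assume that $A$ is irreducible, with Perron root $\lambda_1>0$ and right eigenvector $h>0$. Let $X(t)$ be the size at age $t$ of a clone whose founding state has law $p$. By \cite[Section V.7]{AN}, $e^{-\lambda_1t}X(t)$ converges almost surely to a limit $W$, and $\{W>0\}$ is almost surely the event of survival, which has positive probability. Put $\rho=-\lambda_0/\lambda_1$ and
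\[
\kappa=\frac{\EE[W^2\mid W>0]}{\EE[W\mid W>0]^2}.
\]
With a single resistant state, $\kappa=2$. Define
\[
\tilde\lambda_1=\frac1{\gamma_n}\log\frac n{I_n},\qquad
\hat\kappa=I_nR_n\Big(1-\big(1-\hat\lambda_0/\tilde\lambda_1\big)^{-2}\Big).
\]
The logarithmic estimator $\tilde\lambda_1$ is of the same kind as those in \cite{LWZ}.

\begin{theorem}\label{thm:est}
Under the assumptions of this subsection, the following hold.
\begin{enumerate}
\item[(a)] $I_nR_n\xrightarrow{p}\kappa(1+\rho)^2/(\rho(2+\rho))$ and $\tilde\lambda_1\xrightarrow{p}\lambda_1$. If $\alpha\rho<1$, then also $\hat\lambda_0\xrightarrow{p}\lambda_0$ and $\hat\kappa\xrightarrow{p}\kappa$.
\item[(b)] The infimum of $\kappa$ over all such models is $1+\phi$ under $(\mathrm{Ind}_\phi)$, and $1+\sqrt\phi$ under $(\mathrm{One}_\phi)$.
\item[(c)] If division is faithful, then $\kappa\ge2$, with equality if and only if $b_ih_i$ does not depend on $i$.
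\item[(d)] Let division be faithful and $\alpha\rho<1$. Then $\PP(I_nR_n>2)\to1$. If $b_ih_i$ does not depend on $i$, the estimator $\hat\lambda_1$ in \eqref{eq:est} is consistent. Otherwise it converges in probability to a limit strictly larger than $\lambda_1$, and $\hat r_1\xrightarrow{p}0$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Section \ref{sec:pest}.

\medskip
When $\alpha\rho<1$, parts (a) and (b) turn one tumor into an asymptotic upper bound on the fidelity of inheritance. The bound is $\phi\le\hat\kappa-1+o_p(1)$ under $(\mathrm{Ind}_\phi)$, and $\phi\le(\hat\kappa-1)^2+o_p(1)$ under $(\mathrm{One}_\phi)$. The number of states need not be known.

\section{Examples and Extensions}

\subsection{Dormancy and the Cell Cycle}

We take standard seeding with $\alpha=1/2$, $\lambda_0=-1/2$ and $\lambda_1=1/2$, as in the first experiment of \cite{LSWZ}. Then $I_nR_n\xrightarrow{p}4\kappa/3$. Both examples have two resistant states and no resistant cell death, and clones are founded in state $1$.

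\paragraph{Dormancy.}
Cells in state $1$ divide faithfully at rate $1$ and become dormant at rate $1$. Dormant cells do not divide, and wake at rate $1/2$. Then $\lambda_1=1/2$ and $h=(1,1/2)$. Equation \eqref{eq:w} below reads $w_1-w_2=2$ and $3w_2=w_1$, so $\kappa=3$. Hence $\hat\lambda_1\xrightarrow{p}(1+\sqrt2)\lambda_1$.

\paragraph{A two-stage cell cycle.}
As in Kendall's multi-stage model \cite{K2}, a cell passes through two exponential stages of equal rate, and then divides into two cells in the first stage. We choose the rate so that $\lambda_1=1/2$. If $\tau$ is the cycle length, then $W\overset{d}{=}e^{-\lambda_1\tau}(W'+W'')$, with independent copies $W',W''$. From $\EE e^{-\lambda_1\tau}=1/2$ we get $\EE e^{-2\lambda_1\tau}=1/(9-4\sqrt2)$. Hence $\kappa=2/(7-4\sqrt2)$, and $I_nR_n\xrightarrow{p}1.985\ldots$. With probability tending to one, $U_n$ is not a real number.

\subsection{Undetectable Clones}

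Suppose that clones with at most $\ell$ cells are missed, where $\ell$ is a deterministic integer. The geometric law is memoryless, so $(X-\ell)_+$ is a geometric mixture whenever $X$ is. Parts (a) and (b) of Theorem \ref{thm:simpson} therefore hold, with the same proof, when $I$ and $R^+$ are computed from the excesses $X_i-\ell$ of the visible clones. The recurrence time is still defined by the full population.

\subsection{Martingale Limits and Branching Brownian Motion}

\begin{corollary}\label{cor:exp}
In Model F, let $x_v(t)$ be the states of the living cells of one clone, and let $g_t\ge0$ be measurable functions. Suppose that, as $t\to\infty$, $\sum_vg_t(x_v(t))$ converges in law to a finite variable $W$ and $\max_vg_t(x_v(t))\xrightarrow{p}0$. Then $W\overset{d}{=}V\mathcal E_1$ for some $V\ge0$ independent of $\mathcal E_1$. In particular, the law of $W$ has a completely monotone density on $(0,\infty)$.
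\end{corollary}
\begin{proof}
Take $\pi=\min(g_t,1)$ at time $t$. For $\theta\in(0,1]$,
\[
\EE(1-\theta)^X=\EE\prod_v\big(1-\theta\pi(x_v(t))\big)\to\EE e^{-\theta W}.
\]
Let $\nu$ be a subsequential weak limit on $[1,\infty]$ of the measures in Theorem \ref{thm:mix}. Then
\[
1-\EE e^{-\theta W}=\int\frac{m\theta}{1+(m-1)\theta}\,\nu(dm).
\]
Letting $\theta\downarrow0$ shows that $\nu(\{\infty\})=0$. Both sides are analytic on $\theta>0$, so the identity holds for all such $\theta$. Letting $\theta\uparrow\infty$ gives $\nu(\{1\})=0$ and $\int\frac m{m-1}\nu(dm)\le1$. Let the law of $V$ be the image of $\frac m{m-1}\nu(dm)$ under $m\mapsto m-1$, with the remaining mass at $0$. Then $\EE e^{-\theta W}=\EE(1+\theta V)^{-1}$.
\end{proof}

With $g_t=e^{-\lambda_1t}$, this applies to the limit $W$ of Section 3.3 when division is faithful. It also applies to standard binary branching Brownian motion. Let $M(t)$ be its maximum and $m(t)=\sqrt2t-\frac3{2\sqrt2}\log t$. Lalley and Sellke \cite{LaSe} proved that the derivative martingale $\sum_v(\sqrt2t-x_v(t))e^{-\sqrt2(\sqrt2t-x_v(t))}$ converges almost surely to a limit $D_\infty\in(0,\infty)$, and that for some $C>0$,
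\[
\lim_{t\to\infty}\PP(M(t)-m(t)\le x)=\EE\exp\big(-CD_\infty e^{-\sqrt2x}\big).
\]
In particular $\sqrt2t-M(t)\xrightarrow{p}\infty$, so Corollary \ref{cor:exp} applies with $g_t(x)=(\sqrt2t-x)_+e^{-\sqrt2(\sqrt2t-x)}$. Thus $D_\infty$ has a completely monotone density, and for some positive variable $V$,
\[
\lim_{t\to\infty}\PP(M(t)-m(t)\le x)=\EE\,\frac1{1+CVe^{-\sqrt2x}} .
\]
The randomly shifted Gumbel law of \cite{LaSe} is therefore a randomly shifted logistic law.

\section{Summary and Discussion}

The threshold $2$ in the estimators of \cite{LSWZ} reflects how cells divide. In Model F, heterogeneity, migration and time-dependent treatment can only make clone sizes more dispersed than a geometric law. Within the models considered here, a significant violation of Theorem \ref{thm:simpson} shows that division changes the state of a cell, as it does when a cell cycle restarts. Theorem \ref{thm:sharp} quantifies how unfaithful division must be under two inheritance schemes.

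Several restrictions remain. Cells evolve independently, so competition is covered only when it can be represented by deterministic time-dependent rates. Distinct clones must be distinguishable, since merging clones can make their sizes more even. Corollary \ref{cor:mimic} concerns a fixed time, and says nothing about genealogies or about the joint law with $\gamma_n$. Theorem \ref{thm:sharp} does not cover correlated changes in both daughters. Finally, our argument controls the error of $\tilde\lambda_1$ only to order $1/\log n$, so $\hat\kappa$ may converge slowly.

\section{Appendix}

\subsection{Preliminary Results}

The geometric law on $\{1,2,\dots\}$ with mean $m\ge1$ has generating function
\[
G_m(z)=\frac z{z+m(1-z)},\qquad z\in[0,1].
\]
Let $\GG_L$ be the set of generating functions of the laws \eqref{eq:mix} with $\nu$ supported on $[1,L]$. It is the image of a weakly compact convex set of measures under a continuous affine map into $C[0,1]$. It is thus compact and convex, and so it is closed under averaging and under pointwise limits.

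Apart from the bound on the support, the next lemma follows from the description of completely monotone sequences by Pick functions \cite[Theorem 1]{LP}. We give a direct proof.

\begin{lemma}\label{lem:comp}
If $f\in\GG_L$ and $a\ge1$, then $G_a\circ f\in\GG_{aL}$.
\end{lemma}
\begin{proof}
We may assume that $a>1$ and, by approximation, that $\nu=\sum_{i=1}^\ell\nu_i\delta_{m_i}$ with $\nu_i>0$ and $m_1<\dots<m_\ell$. Put $x=-z/(1-z)$. Then $1-G_m(z)=m/(m-x)$, so
\[
1-f(z)=S(x):=\sum_i\frac{\nu_im_i}{m_i-x},\qquad
1-G_a(f(z))=T(x):=\frac{aS(x)}{1+(a-1)S(x)}.
\]
The rational function $T$ vanishes at infinity and has a denominator of degree $\ell$. We have $S'>0$ away from the poles. The function $S$ increases from $-\infty$ to $+\infty$ on each interval $(m_i,m_{i+1})$, and from $-\infty$ to $0$ on $(m_\ell,\infty)$. Each of these $\ell$ intervals therefore contains one simple root $m_i'$ of $S=-1/(a-1)$, and these roots are all the poles of $T$. Since $S(aL)\ge-1/(a-1)$, they lie in $[1,aL]$. Partial fractions give
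\[
T(x)=\sum_i\frac{\nu_i'm_i'}{m_i'-x},\qquad \nu_i'm_i'=\frac a{(a-1)^2S'(m_i')}>0 .
\]
Finally, $\sum_i\nu_i'=T(0)=1-G_a(f(0))\le1$.
\end{proof}

In Model M, fix $t$ and $\pi$. For a clone founded at time $s$ in state $i$, let
\[
u_i=\PP(X>0),\qquad m_i=\EE X,\qquad v_i=\EE[X(X-1)].
\]
All quantities indexed by $\partial$ are zero. With a dot denoting $-d/ds$, the backward equations are
\begin{equation}\label{eq:back}
\dot u_i=(Au)_i-\sum_{j,k}\beta_i^{jk}u_ju_k,\qquad
\dot m=Am,\qquad
\dot v_i=(Av)_i+2\sum_{j,k}\beta_i^{jk}m_jm_k,
\end{equation}
with $u=m=\pi$ and $v=0$ at $s=t$.

\begin{lemma}\label{lem:D}
Suppose $\pi>0$ on $E$, so that $u>0$. For a constant $c$, put $y_i=m_i/u_i$ and $D_i=v_i+cm_i-cm_i^2/u_i$. Then $D=0$ at $s=t$, and $\dot D=AD+\Sigma$, where $\Sigma_i=\sum_{j,k}\beta_i^{jk}Q_i^{jk}$ and
\[
Q_i^{jk}=cu_j(y_j-y_i)^2+cu_k(y_k-y_i)^2+u_ju_k(2y_jy_k-cy_i^2).
\]
\end{lemma}
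\begin{proof}
Let $J_i=m_i^2/u_i=u_iy_i^2$. Then $\dot J_i=2y_i\dot m_i-y_i^2\dot u_i$. The coefficient of $\beta_i^{jk}$ in this expression is
\begin{align*}
&2y_i(m_j+m_k-m_i)-y_i^2(u_j+u_k-u_i-u_ju_k)\\
&\qquad=J_j+J_k-J_i-u_j(y_j-y_i)^2-u_k(y_k-y_i)^2+u_ju_ky_i^2 .
\end{align*}
Combining this with \eqref{eq:back} gives the claim.
\end{proof}

Now let the parameters be constant and $\pi\equiv1$, and regard $m$ and $v$ as functions of the age $t$ of the clone. Suppose that $\lambda_1>0$ is an algebraically simple eigenvalue of $A$, and that all other eigenvalues have smaller real part. Then $e^{-\lambda_1t}m(t)$ converges to a vector $h$ with $Ah=\lambda_1h$. By variation of constants and dominated convergence, $e^{-2\lambda_1t}v(t)$ converges to the solution $w$ of
\begin{equation}\label{eq:w}
\big((2\lambda_1-A)w\big)_i=2\sum_{j,k}\beta_i^{jk}h_jh_k .
\end{equation}
The ratios $w_i/h_i^2$ do not change if $h$ is rescaled in \eqref{eq:w}.

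\subsection{Proof of Theorem \ref{thm:mix}}\label{sec:pmix}

We cut time into short steps. Within a step, we force all descendants of a cell to follow the same path of states. Lemma \ref{lem:comp} applies to this modified process. We then control the error by a martingale estimate, of the type used to discretize backward stochastic differential equations \cite{Zh}.

Fix the founding time $s$, the founding state $x$, and $z\in[0,1]$. Let $f(r,y)=\EE z^X$ for a clone founded at time $r$ in state $y$. Thus $f(t,y)=1-\pi(y)+\pi(y)z$. We work under $\mathbf P_{s,x}$ with the natural filtration $(\mathcal F_r)$ of $\xi$. Write $b_r=b(r,\xi_r)$, $Y_r=f(r,\xi_r)$ and $\psi(y)=y^2-y$. Conditioning on the first division gives $Y_r=\mathbf E[H_r\mid\mathcal F_r]$, where
\[
H_r=e^{-\int_r^tb}\,Y_t+\int_r^tb_ve^{-\int_r^vb}\,Y_v^2\,dv .
\]
Since $dH_r/dr=b_r(H_r-Y_r^2)$ almost everywhere, taking conditional expectations shows that
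\[
M_r=Y_r+\int_s^rb_v\psi(Y_v)\,dv
\]
is a martingale. Also $|M_t-M_s|\le C:=1+B(t-s)$.

Let $\Delta=(t-s)/N$, $t_k=s+k\Delta$ and $a_k=\int_{t_k}^{t_{k+1}}b_v\,dv\le B\Delta$. Define
\[
g_N(y)=f(t,y),\qquad g_k(y)=\mathbf E_{t_k,y}\Big[G_{e^{a_k}}\big(g_{k+1}(\xi_{t_{k+1}})\big)\Big].
\]
As a function of $z$, $g_N(y)$ belongs to $\GG_1$. By Lemma \ref{lem:comp}, averaging and backward induction, $g_0(x)$ belongs to $\GG_{e^{B(t-s)}}$. It remains to show that $g_0(x)\to f(s,x)$ as $N\to\infty$.

The map $a\mapsto G_{e^a}(y)$ solves $g'=\psi(g)$ with $g(0)=y$. Hence $|G_{e^a}(y)-y-a\psi(y)|\le a^2$ for $y\in[0,1]$. On this interval, $G_{e^a}$ is $e^a$-Lipschitz and $\psi$ is $1$-Lipschitz. Put $\varepsilon_k=\mathbf E|g_k(\xi_{t_k})-Y_{t_k}|$. Comparing the definition of $g_k$ with
\[
Y_{t_k}=\mathbf E\Big[Y_{t_{k+1}}+\int_{t_k}^{t_{k+1}}b_v\psi(Y_v)\,dv\,\Big|\,\mathcal F_{t_k}\Big]
\]
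gives
\[
\varepsilon_k\le e^{B\Delta}\varepsilon_{k+1}+B^2\Delta^2+B\int_{t_k}^{t_{k+1}}\mathbf E|Y_{t_{k+1}}-Y_v|\,dv .
\]
Let $\sigma_k^2=\mathbf E(M_{t_{k+1}}-M_{t_k})^2$. By orthogonality of martingale increments, the last integrand is at most $\sigma_k+B\Delta$, and $\sum_k\sigma_k^2\le C^2$. Thus $\sum_k\sigma_k\le C\sqrt N$. Since $\varepsilon_N=0$,
\[
|g_0(x)-f(s,x)|=\varepsilon_0\le e^{B(t-s)}\big(2NB^2\Delta^2+BC\Delta\sqrt N\big)\to0 .
\]
The set $\GG_{e^{B(t-s)}}$ is closed under pointwise limits, so the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:pconv}

Sufficiency is Theorem \ref{thm:mix}. Assume that $X$ is always a geometric mixture.

Suppose first that a cell in some state $i$ can divide into two cells that are both outside state $i$. Start from $i$ at time $0$, and take $\pi=1_{E\setminus\{i\}}$. As $t\downarrow0$, we have $\PP(X=1)=O(t)$ and $\PP(X=3)=O(t^2)$, while $\PP(X=2)$ is of order $t$. This contradicts log-convexity. Hence one daughter always keeps the mother's state.

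Now $\ell_i(t,\theta)=1-\EE_i(1-\theta)^X$ solves $\partial_t\ell_i=(A\ell)_i-\ell_i\sum_jr_{ij}\ell_j$, with $\ell(0,\theta)=\theta\pi$. By \eqref{eq:mix},
\[
\ell_i(t,\theta)=\int\frac{m\theta}{1+(m-1)\theta}\,\nu(dm),
\]
so $\ell_i(t,\cdot)$ extends to a nondecreasing analytic function on $(0,\infty)$. For $\delta\ge0$ and $a\ge0$, let $V^\delta(\tau,a)$ solve
\[
\partial_\tau V_i=\delta(AV)_i-V_i\sum_jr_{ij}V_j,\qquad V(0,a)=a\pi .
\]
For $\delta=0$ the solution exists for all $\tau\ge0$, and $V^0(1,a)=aV^0(a,1)$. Fix $a_0>0$. For small $\delta$ and all $a\le a_0$, the solution $V^\delta$ exists up to time $1$, is analytic in $a$, and converges to $V^0$ as $\delta\downarrow0$. For $a\le\delta$ we have $V^\delta(1,a)=\delta\ell(\delta,a/\delta)$. By the identity theorem, $V_i^\delta(1,\cdot)$ is nondecreasing on $(0,a_0)$. It follows that $a\mapsto aV_i^0(a,1)$ is nondecreasing on $(0,\infty)$, for every $i$ and $\pi$.

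Suppose that $r_{ij}>0$ for some $j\ne i$. Take $\pi_i=1$, $\pi_j=\epsilon\in(0,1)$, and $\pi=0$ elsewhere. The functions $x(a)=aV_i^0(a,1)$ and $y(a)=aV_j^0(a,1)$ are positive and nondecreasing, and
\[
ax'=x(1-r_{ii}x-r_{ij}y),\qquad ay'=y(1-r_{ji}x-r_{jj}y).
\]
Both brackets are therefore nonnegative, so $x$ and $y$ are bounded. They converge to positive limits $x_*,y_*$, at which both brackets must vanish. In particular $x_*\le1/r_{ii}$, and so $y_*\ge y_0:=(1-r_{ji}/r_{ii})/r_{jj}>0$. Hence
\[
r_{ii}x(a)\le1-r_{ij}y_0\qquad\text{for all $a$ and $\epsilon$.}
\]
As $\epsilon\downarrow0$, however, $x(a)\to a/(1+r_{ii}a)$. This is a contradiction for large $a$. \qed

\subsection{Proof of Theorem \ref{thm:simpson}}\label{sec:psimpson}

We condition on $\Lambda$ throughout.

(a) Given $I(t)=k$, the sizes $X_1,\dots,X_k$, listed in random order, are independent and identically distributed. By Theorem \ref{thm:mix}, their law has the form \eqref{eq:mix} with a probability measure $\nu$. Given the sizes, let $\Gamma_i$ be independent gamma variables with shapes $X_i$ and scale $1$. A geometric sum of standard exponentials is exponential, so
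\[
\PP(\Gamma_i>y)=\int e^{-y/m}\nu(dm)=:e^{-H(y)} .
\]
The function $H$ is an increasing concave bijection of $[0,\infty)$. Thus $\mathcal E_i=H(\Gamma_i)$ are independent standard exponentials, and $\Gamma_i/\mathcal E_i$ is a nondecreasing function of $\mathcal E_i$.

The next comparison is a special case of a result of Marshall, Olkin and Proschan \cite{MOP}. Put $a_i=\mathcal E_i/\sum_j\mathcal E_j$ and $c_i=\Gamma_i/\sum_j\Gamma_j$. The sequences $(a_i)$ and $(c_i/a_i)$ are ordered in the same way. Chebyshev's sum inequality with weights $a_i$ gives $\sum a_ic_i\ge\sum a_i^2$. Therefore
\[
\sum c_i^2\ge2\sum a_ic_i-\sum a_i^2\ge\sum a_i^2=S_k .
\]
Given the sizes, $(c_i)$ has the Dirichlet law with parameters $(X_i)$. Hence
\[
R^+(t)=\EE\Big[\sum c_i^2\,\Big|\,X_1,\dots,X_k\Big]\ge\EE[S_k\mid X_1,\dots,X_k].
\]
Jensen's inequality gives the first claim.

The sum $\sum_j\mathcal E_j$ is independent of $S_k$ and has second moment $k(k+1)$. So $\EE S_k=2/(k+1)$, which gives the bound on the mean. For $\theta>0$, the first claim and Jensen's inequality given $S_k$ yield
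\[
\EE e^{-\theta k(k+1)R^+(t)}\le\EE e^{-\theta k(k+1)S_k}\le\EE e^{-\theta\sum\mathcal E_i^2}\le(1-2\theta+12\theta^2)^k\le e^{k(12\theta^2-2\theta)} .
\]
Markov's inequality with $\theta=\delta/24$ gives the tail bound.

(b) Fix a realization of $\Lambda$ in $\Omega_n$. Let
\[
\mathcal B_t=\{I(t)\ge k,\ (I(t)+1)R^+(t)\le2-\delta\}.
\]
By (a), $\PP(\mathcal B_t)\le e^{-k\delta^2/48}$ for every $t$. At time $\gamma_n$ there are exactly $n$ resistant cells. The next founding, division or death therefore has intensity at most $2Kn$. Put $\Delta=1/(2Kn)$. Given the past at $\gamma_n$, the clone sizes stay constant on $[\gamma_n,\gamma_n+\Delta]$ with probability at least $e^{-1}$. Thus
\[
e^{-1}\Delta\,\PP(\gamma_n\le T,\ \mathcal B_{\gamma_n})\le\int_0^{T+\Delta}\PP(\mathcal B_t)\,dt\le(T+\Delta)e^{-k\delta^2/48}.
\]

(c) Apply (b) with $\delta/2$ in place of $\delta$, with $T=n$, and with $k=\lceil C\log n\rceil$ for a large constant $C$. The bound tends to zero. It remains to note that
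\[
(I_n+1)R_n^+\le\Big(1+\frac1{I_n}\Big)I_nR_n+\frac{I_n+1}{n+1}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:psharp}

\paragraph{The inequalities.}
Let $c=1+\phi$ under $(\mathrm{Ind}_\phi)$, and $c=1+\sqrt\phi$ under $(\mathrm{One}_\phi)$. The claim is equivalent to
\[
\PP(X>0)\big(\EE[X(X-1)]+c\,\EE X\big)\ge c(\EE X)^2 .
\]
By continuity we may assume that $\pi>0$ on $E$. The function $(m,u)\mapsto m^2/u$ is convex, so we may also assume that the founding time and state are fixed. We must then show that $D\ge0$ in Lemma \ref{lem:D}. Since $A$ has nonnegative off-diagonal entries, it suffices to prove $\Sigma\ge0$.

A death contributes $Q=0$, and a switch contributes $Q=cu_j(y_j-y_i)^2\ge0$. Let $\bar Q$ be the average of $Q_i^{jk}/y_i^2$ over the daughters of a division in state $i$. If $\phi=1$, then $\bar Q=0$. For $\phi<1$, put
\begin{gather*}
a=\sum_jP_{ij}u_j,\qquad \eta=\sum_{j\ne i}P_{ij}u_j,\\
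\chi=\sum_jP_{ij}u_j\Big(\frac{y_j}{y_i}-1\Big),\qquad
\sigma=\sum_jP_{ij}u_j\Big(\frac{y_j}{y_i}-1\Big)^2 .
\end{gather*}
We have $\eta\le1-\phi$. The terms $j=i$ vanish in $\chi$ and $\sigma$, so $\chi^2\le\eta\sigma$ by the Cauchy--Schwarz inequality.

Under $(\mathrm{Ind}_\phi)$,
\[
\bar Q=2c\sigma+2(a+\chi)^2-ca^2\ge\frac{4\chi^2}{1-\phi}+4a\chi+(1-\phi)a^2=\frac{(2\chi+(1-\phi)a)^2}{1-\phi}\ge0 .
\]
Under $(\mathrm{One}_\phi)$, we have $\bar Q=c\sigma+2u_i\chi+(2-c)u_ia$. Here
\[
c\sigma+2u_i\chi\ge c\sigma-2u_i\sqrt{\eta\sigma}\ge-u_i^2\eta/c,\qquad a\ge u_i(\phi+\eta).
\]
Since $c(2-c)=1-\phi$,
\[
\bar Q\ge\frac{u_i^2}c\big((1-\phi)(\phi+\eta)-\eta\big)=\frac{u_i^2}c\,\phi\,(1-\phi-\eta)\ge0 .
\]

\paragraph{Optimality.}
For $\phi=1$, a pure birth process gives equality. Let $\phi<1$ and $E=\{0,\dots,L\}$, with $\pi\equiv1$ and no death or switching. A cell in state $k<L$ divides at rate $1$, with $P_{kk}=\phi$ and $P_{k,k+1}=1-\phi$. A cell in state $L$ divides faithfully at rate $c-1$.

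The matrix $A$ is triangular, with $A_{LL}=c-1$. Its other diagonal entries equal $2\phi-1$ under $(\mathrm{Ind}_\phi)$ and $\phi$ under $(\mathrm{One}_\phi)$, and so are smaller. Thus \eqref{eq:w} applies with $\lambda_1=c-1$. Put $\kappa_k=w_k/h_k^2$, so that $\kappa_L=2$.

Under $(\mathrm{Ind}_\phi)$, the eigenvector is $h_k\propto2^{-k}$, and \eqref{eq:w} becomes
\[
\kappa_k=\frac{(1+\phi)^2}2+\frac{1-\phi}2\,\kappa_{k+1}.
\]
Under $(\mathrm{One}_\phi)$, write $\omega=\sqrt\phi$. Then $h_k\propto(\omega/(1+\omega))^k$, and
\[
\kappa_k=\frac2{2-\omega}+\frac{\omega(1-\omega)}{(1+\omega)(2-\omega)}\,\kappa_{k+1}.
\]
Each recursion is a contraction with fixed point $c$. Hence $\kappa_0\to c$ as $L\to\infty$. For a clone founded in state $0$, the ratio $\var(X)/(\mu(\mu-1))$ tends to $\kappa_0-1$ as $t\to\infty$. So the factor $c-1$ cannot be increased. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pest}

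The sum of $e^{-\lambda_1t}h_i$ over the states $i$ of the cells of a clone is a martingale. It is bounded in $L^2$, because $m(t)=O(e^{\lambda_1t})$ and $v(t)=O(e^{2\lambda_1t})$. Since $h>0$, Doob's inequality gives
\begin{equation}\label{eq:dom}
\EE\sup_{t\ge0}e^{-2\lambda_1t}X(t)^2<\infty .
\end{equation}
In particular, $e^{-\lambda_1t}X(t)\to W$ in $L^2$.

(a) Index all clones by $l$, with founding times $\tau_l$, size processes $X_l$ and limits $W_l$. Set $X_l(t)=0$ for $t<0$, and read $x^0$ as $1_{\{x>0\}}$. For $j=0,1,2$, define
\[
F_j(t)=n^{\alpha-1}\sum_l\big(e^{-\lambda_1t}X_l(t-\tau_l)\big)^j,\qquad
F_j(\infty)=n^{\alpha-1}\sum_l\big(e^{-\lambda_1\tau_l}W_l\big)^j .
\]
Given $Z_0^n$, the mean of $F_j(\infty)$ is $\EE[W^j]\,n^{-1}\int_0^\infty e^{-j\lambda_1s}Z_0^n(s)\,ds$. This is an average of $n$ independent copies of an integrable variable. The expected conditional variance of $F_j(\infty)$ is $O(n^{\alpha-1})$. Hence
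\[
F_j(\infty)\xrightarrow{p}c_j:=\frac{\EE[W^j]}{j\lambda_1-\lambda_0}>0 .
\]
By Campbell's formula,
\[
\EE\sup_{t\ge T}|F_j(t)-F_j(\infty)|\le\int_0^\infty e^{\lambda_0s}\,\EE\sup_{t\ge T}\Big|\big(e^{-\lambda_1t}X(t-s)\big)^j-\big(e^{-\lambda_1s}W\big)^j\Big|\,ds .
\]
The right side does not depend on $n$. It tends to $0$ as $T\to\infty$, by \eqref{eq:dom} and dominated convergence. For $j=0$ we use here that $\{W>0\}$ is the event of survival.

For fixed $T$ we have $\EE\sup_{t\le T}Z_1(t)=O(n^{1-\alpha})$, so $\gamma_n\xrightarrow{p}\infty$. Also, $\gamma_n<\infty$ whenever $F_1(\infty)>0$. Therefore $F_j(\gamma_n)\xrightarrow{p}c_j$. At time $\gamma_n$,
\[
F_0=n^{\alpha-1}I_n,\qquad F_1=n^\alpha e^{-\lambda_1\gamma_n},\qquad I_nR_n=F_0F_2/F_1^2 .
\]
The last identity gives the limit of $I_nR_n$. The first two give $\gamma_n-z_n\xrightarrow{p}0$, where $z_n=\lambda_1^{-1}\log(n^\alpha/c_1)$, and
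\begin{equation}\label{eq:log}
\log(n/I_n)=\lambda_1\gamma_n+O_p(1).
\end{equation}
Thus $\tilde\lambda_1\xrightarrow{p}\lambda_1$.

If $\alpha\rho<1$, Doob's inequality and the variance formula for a birth-death process yield
\[
\EE\sup_{t\le z_n+1}\big|n^{-1}e^{-\lambda_0t}Z_0^n(t)-1\big|^2=O\big(n^{-1}e^{-\lambda_0z_n}\big)=O(n^{\alpha\rho-1})\to0 .
\]
So $\hat\lambda_0\xrightarrow{p}\lambda_0$. Since $1-(1+\rho)^{-2}=\rho(2+\rho)/(1+\rho)^2$, we obtain $\hat\kappa\xrightarrow{p}\kappa$.

(b) The lower bounds follow from Theorem \ref{thm:sharp} by letting $t\to\infty$. For the upper bounds, take the examples of Section \ref{sec:psharp} with founding state $0$, and add a switch from $L$ to $0$ at rate $\epsilon$. These models are irreducible and have no death, so $\kappa=w_0/h_0^2$. A simple eigenvalue and its normalized eigenvector depend continuously on the matrix. By \eqref{eq:w}, $\kappa\to\kappa_0$ as $\epsilon\downarrow0$. Now let $L\to\infty$. For $\phi=1$, use a single state.

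(c) Normalize $h_i=\EE_iW$, and let $\bar u_i=\PP_i(W>0)>0$. Apply Lemma \ref{lem:D} with $c=2$ and $\pi\equiv1$. Only switches contribute to $\Sigma$. Passing to the limit as in \eqref{eq:w}, we find that $\bar D_i=\EE_iW^2-2h_i^2/\bar u_i$ satisfies
\[
\bar D=(2\lambda_1-A)^{-1}\bar\Sigma,\qquad
\bar\Sigma_i=2\sum_{j\ne i}q_{ij}\bar u_j\Big(\frac{h_j}{\bar u_j}-\frac{h_i}{\bar u_i}\Big)^2 .
\]
The matrix $(2\lambda_1-A)^{-1}=\int_0^\infty e^{(A-2\lambda_1)t}dt$ has positive entries. Moreover,
\[
\EE W^2-\frac{2(\EE W)^2}{\PP(W>0)}=\sum_ip_i\bar D_i+2\bigg(\sum_ip_i\frac{h_i^2}{\bar u_i}-\frac{(\sum_ip_ih_i)^2}{\sum_ip_i\bar u_i}\bigg).
\]
Both terms on the right are nonnegative, so $\kappa\ge2$. Under faithful division, the off-diagonal entries of $A$ are the $q_{ij}$. By irreducibility, both terms vanish if and only if $\bar u$ is proportional to $h$.

By \eqref{eq:back}, $(A\bar u)_i=b_i\bar u_i^2$. If $\bar u=\theta h$, this gives $b_ih_i=\lambda_1/\theta$ for all $i$. Conversely, suppose that $b_ih_i$ is constant. The constant is positive because $\lambda_1>0$, so we may write it as $\lambda_1/\theta$. Put $g_i=\bar u_i/(\theta h_i)$. Then $(A\bar u)_i=\lambda_1g_i\bar u_i$. At an index $i$ where $g$ is largest,
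\[
(A\bar u)_i\le\theta g_i(Ah)_i=\lambda_1\bar u_i,
\]
so $\max g\le1$. In the same way $\min g\ge1$. Hence $\bar u=\theta h$.

(d) By (a) and (c), the limit of $I_nR_n$ exceeds $2$, and
\[
U_n\xrightarrow{p}U_*=\Big(1-\frac2\kappa\big(1-(1+\rho)^{-2}\big)\Big)^{-1/2}-1\in(0,\rho].
\]
We have $U_*=\rho$ exactly when $\kappa=2$. Thus $\hat\lambda_1\xrightarrow{p}\lambda_1\rho/U_*$, which equals $\lambda_1$ if $\kappa=2$ and is larger otherwise. In the second case, \eqref{eq:log} gives $\hat r_1=O_p(1)\,e^{(\lambda_1-\hat\lambda_1)\gamma_n}\xrightarrow{p}0$. \qed

\end{document}
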